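\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1:}}
\newcommand{\done}{\hfill$\square$\medskip}

\title{\bf Optimal Switching in Channel Selection\\ with Any Number of Identical Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller uses one of $n$ independent, statistically identical, two-state continuous time Markov channels. It pays a positive cost for each change of channel and maximizes the long run average reward. Wang, Nazarathy and Taimre optimized the ``call-gapping'' and ``cool-off'' policies for this model and made two conjectures about optimality among all policies. We prove both, and we find the form of an optimal policy for every $n$. When only the channel in use is observed, it is optimal either never to switch, or to follow a round-robin whose cool-off time depends on when the other channels were last used. For costs at which switching pays, a call-gapping policy or a constant cool-off can be optimal if and only if $n=2$. For these costs we also find the exact asymptotics of the optimal reward as $n\to\infty$. Cool-off attains them and call-gapping does not.
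\end{abstract}

\section{Introduction}

In wireless communication, and in many other settings, a user has several resources of fluctuating quality and can use only one at a time. Often the only way to learn the quality of a resource is to move to it, and moving is costly. The user must then decide where to go and when. Such problems are restless bandits \cite{W88} with switching costs. Switching costs are a known source of difficulty: even for classical bandits they destroy the optimality of index rules \cite{BS94}.

Without switching costs, identical two-state channels in discrete time are well understood. For positively correlated channels, Zhao, Krishnamachari and Liu \cite{ZKL08} showed that the myopic policy stays on a good channel and otherwise moves in round-robin order. They proved it optimal for two channels and gave a geometric bound on the convergence of its reward as channels are added. Ahmad, Liu, Javidi, Zhao and Krishnamachari \cite{A09} proved it optimal for any number of positively correlated channels. For related models in which switching is penalized, see the approximation algorithms of \cite{GMS10} and the study of switchover delays in \cite{CLM12}.

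The closest work to ours is that of Wang, Nazarathy and Taimre \cite{WNT}, whose continuous time model we use. Each of $n$ channels is good for a fraction $\gamma$ of the time, and a switch costs $c$. With full observation they identified a policy, proved it optimal for $n=2$, verified this symbolically for $n\le 8$, and conjectured it for all $n$. With partial observation they studied two one-parameter families, call-gapping (a name taken from \cite{LR04}) and cool-off. They found the best parameter for $n=2$ and for an idealized model labelled $n=\infty$. These results compare policies only within the two families. They conjectured that for $n=2$ call-gapping is optimal among all policies.

In this paper we optimize over all policies, for every $n$, and both conjectures follow. With partial observation and $c\ge\gamma^2$, it is optimal never to switch. For $0<c<\gamma^2$ there is an optimal policy that keeps a good channel and leaves a bad one for the least recently used channel, once that channel has rested long enough. For $n=2$ the required rest is a constant. For $n\ge3$ we prove that it must depend on the other channels. We obtain this dependence from a fixed point equation and do not give it in closed form.

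As an illustration, take $\gamma=0.4$, the running example of \cite{WNT}, and $0<c<0.16$. Our results show that the optimal reward under partial observation tends to $1-3.75c$, and that its distance from this limit is asymptotic to $3.75c\,(0.75)^{n-1}$. Every fixed cool-off time achieves the same asymptotics. The distance for call-gapping is at least a constant times $(0.77)^n$, however its parameter is tuned.

Our method is to propagate a set of inequalities through a dynamic programming operator, a standard approach surveyed in \cite{K06}. The central inequality is an interchange inequality like that of \cite{A09}. To accommodate the switching cost, we let the operator advance by one switch rather than by one time step.

Section~\ref{sec:model} gives the model and the theorems. Section~\ref{sec:I} treats full observation and Section~\ref{sec:II} constructs the optimal policy under partial observation. Section~\ref{sec:not} decides when call-gapping and cool-off are optimal, Section~\ref{sec:large} deals with large $n$, and Section~\ref{sec:end} concludes.

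\section{Model and Summary of Results}\label{sec:model}

The channels $X_1,\dots,X_n$, with $n\ge2$, are independent stationary Markov chains on $\{0,1\}$. State $1$ is called good and state $0$ bad. The transition $0\to1$ has rate $1$ and the transition $1\to0$ has rate $1/\gamma-1$, where $\gamma\in(0,1)$. Let $I(t)$ be the state of the channel in use and $N(t)$ the number of switches in $[0,t]$. There are two information structures.
\begin{description}
\item[Case I (full observation).] The controller sees all channels.
\item[Case II (partial observation).] The controller sees only the channel in use.
\end{description}

A policy chooses switching times and destinations from past observations, possibly with independent randomization, subject to $\E N(t)<\infty$ for all $t$. As in \cite{WNT}, several switches may occur at one instant. Each is paid for, and each reveals the state of its destination. We write $g(\pi)$ and $\bar g(\pi)$ for the lower and upper limits, as $t\to\infty$, of
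\[
\frac1t\,\E^\pi\Big[\int_0^t I(s)\,ds-cN(t)\Big].
\]
A policy $\pi$ is \emph{optimal} if $g(\pi)\ge\bar g(\pi')$ for every policy $\pi'$. Its reward is then denoted $g_n^*$.

\medskip\noindent{\bf Control policies:}
The policy $\pi^{(s)}$ never switches. In Case~I, the policy $\pi^{(a)}$ moves to a good channel whenever the current channel is bad and a good one exists.

In Case~II, a \emph{round-robin} policy leaves a channel only when it is bad, and always moves from $i$ to $i+1$ modulo $n$. The \emph{age} of a channel not in use is the time since it was last left, or $\infty$ if it has never been used. Let $A_1\ge\dots\ge A_{n-1}$ be these ages, in the order in which the channels will be visited. The following round-robin policies switch as soon as the current channel is bad and the stated condition holds.
\begin{itemize}
\item \emph{Call-gapping} $\pi^{(\tau)}$, with $\tau>0$: the condition is $A_{n-1}\ge\tau$.
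\item \emph{Cool-off} $\pi^{(\sigma)}$, with $\sigma>0$: the condition is $A_1\ge\sigma$.
\item \emph{Adaptive cool-off}, with a function $\sigma(\cdot)$: the condition is $A_1\ge\sigma(A_2,\dots,A_{n-1})$.
\end{itemize}
The first two are the families of \cite{WNT}. For $n=2$ all three families coincide.

Our first theorem is the conjecture of \cite{WNT} for Case~I.

\begin{theorem}\label{thm:I}
In Case~I, for every $n\ge2$, the policy $\pi^{(a)}$ is optimal if $0\le c<\gamma$, and $\pi^{(s)}$ is optimal if $c\ge\gamma$. The optimal reward is
\[
g_n^*=\gamma+\Big(1-\frac c\gamma\Big)^+\big(1-\gamma-(1-\gamma)^n\big).
\]
\end{theorem}

The next two theorems are our main results.

\begin{theorem}\label{thm:II}
Consider Case~II with any $n\ge2$.
\begin{enumerate}
\item[(i)] If $c\ge\gamma^2$, then $\pi^{(s)}$ is optimal and $g_n^*=\gamma$.
\item[(ii)] If $0<c<\gamma^2$, then $g_n^*>\gamma$ and some adaptive cool-off policy is optimal. Its function $\sigma(\cdot)$ takes values in a compact subinterval of $(0,\infty)$.
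\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:iff}
Consider Case~II with $0<c<\gamma^2$.
\begin{enumerate}
\item[(i)] If $n=2$, the call-gapping policy $\pi^{(\tau^*)}$ is optimal, where $\tau^*$ is the unique non-negative root of
\begin{equation}\label{eq:tau}
(\gamma^2-c)\big((2-\gamma)e^{2\tau/\gamma}+\gamma\big)=2\gamma e^{\tau/\gamma}\big(\gamma+(1-\gamma)\tau\big).
\end{equation}
\item[(ii)] If $n\ge3$, every call-gapping policy and every cool-off policy $\pi$ has $\bar g(\pi)<g_n^*$.
\end{enumerate}
\end{theorem}

Equation \eqref{eq:tau} is from \cite[Theorem~2.2]{WNT}. That theorem states that for $n=2$ and $c<\gamma^2$ the equation has a unique non-negative root, and that this root maximizes the reward among call-gapping policies. We use no other result of \cite{WNT}.

Finally, let $g_\infty=1-c(1-\gamma)/\gamma^2$, the reward obtained in \cite{WNT} for the idealized model with $n=\infty$.

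\begin{theorem}\label{thm:large}
Consider Case~II with fixed $\gamma$ and $0<c<\gamma^2$, and let $\rho=2(1-\gamma)/(2-\gamma)$. As $n\to\infty$,
\begin{equation}\label{eq:asym}
g_\infty-g_n^*=(1+o(1))\,\frac{c(1-\gamma)}{\gamma^2}\,\rho^{\,n-1}.
\end{equation}
The same holds with $g(\pi^{(\sigma)})$ in place of $g_n^*$, for every fixed $\sigma>0$. In contrast, there is $C=C(\gamma,c)>0$ such that $g_\infty-\bar g(\pi^{(\tau)})\ge C(1-\gamma)^{n/2}$ for all $n\ge2$ and $\tau>0$.
\end{theorem}

Since $\rho<\sqrt{1-\gamma}$, any fixed cool-off policy beats all call-gapping policies once $n$ is large. An advantage for cool-off was seen in simulations in \cite{WNT}.

\medskip\noindent{\bf Conventions for the proofs:}
From now on we measure time in units of $\gamma$, and we set
\[
q=1-\gamma,\qquad k=c/\gamma,\qquad m=n-1.
\]
The transition rates become $\gamma$ and $q$, a switch costs $k$, and average rewards are unchanged. The symbol $T$ denotes an independent exponential variable of rate $q$. Between switches $I$ has drift $\gamma-I$. Hence, under every policy, Dynkin's formula gives
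\begin{equation}\label{eq:dynkin}
\E\int_0^t(I(s)-\gamma)\,ds=\E\sum_{\text{switches in }[0,t]}(I_{\rm after}-I_{\rm before})+e_t,\qquad |e_t|\le1.
\end{equation}
This also holds at bounded stopping times.

\section{Optimality for Case I}\label{sec:I}

\pf{Proof of Theorem~\ref{thm:I}}
Let $J(t)$ be the left side of \eqref{eq:dynkin}. The expected net reward up to time $t$ is $\gamma t+J(t)-k\,\E N(t)$. A switch raises $I$ by at most one, and $I\le\max_iX_i$. Therefore
\[
\E N(t)\ge J(t)-1,\qquad J(t)\le(q-q^n)t.
\]
For $k\ge1$ the net reward is thus at most $\gamma t+1$, and $\pi^{(s)}$ is optimal. For $k<1$ it is at most $\gamma t+(1-k)(q-q^n)t+1$. Under $\pi^{(a)}$ every switch raises $I$ by exactly one and $I=\max_iX_i$, so this bound is attained up to a bounded term.
\done

\section{Optimality for Case II}\label{sec:II}

Given the observations, the $m$ channels not in use are independent. We call their conditional probabilities of being good \emph{beliefs}, and collect them in $\omega\in[0,1]^m$. While a channel is unobserved, its belief $b$ evolves as
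\[
\phi_tb=\gamma+(b-\gamma)e^{-t}.
\]
We apply $\phi_t$ to vectors coordinatewise. The state of the controller is $(x;\omega)$, where $x=I$. We write $\omega=(a,r)$ to single out one coordinate $a$; the vector $r$ is empty if $n=2$. A switch into that channel takes $(x;a,r)$ to $(1;x,r)$ with probability $a$, and to $(0;x,r)$ otherwise.

Let $G(k)=\sup_\pi\bar g(\pi)$, viewed as a function of the cost $k\ge0$.

\begin{lemma}\label{lem:G}
We have $G(k)=\gamma$ for $k\ge\gamma$, and $\gamma<G(k)<1$ for $k<\gamma$. The function $G$ is strictly decreasing on $[0,\gamma]$.
\end{lemma}

\pf{Proof}
Consider $I+\sum_j(\omega_j-\gamma)^+$, which lies in $[0,n]$. Between switches its drift is at most $\gamma-I$. At a switch from state $x$ into a channel of belief $a$, its mean increment is $\min(a,\gamma)-\min(x,\gamma)\le\gamma$. Hence $\E\int_0^t(I-\gamma)\,ds\le\gamma\,\E N(t)+n$. This gives $G(k)=\gamma$ for $k\ge\gamma$.

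For $k<\gamma$, use call-gapping with $\phi_\tau0>k$. Each switch has mean increment of $I$ at least $\phi_\tau0$, and the conditional mean time between switches is at most $\tau+1/q$. So \eqref{eq:dynkin} gives $G(k)>\gamma$. Also $G(k)\le1-q^n$. Finally, $G$ is convex, being a supremum of upper limits of affine functions. Together with $G(k)>G(\gamma)$ for $k<\gamma$, this implies strict decrease on $[0,\gamma]$.
\done

Lemma~\ref{lem:G} proves Theorem~\ref{thm:II}(i). For the rest of the paper fix $0<k<\gamma$, and put $g=G(k)\in(\gamma,1)$.

\subsection*{The Interchange Inequality}

We extend a function $F(x;\omega)$ on $\{0,1\}\times[0,1]^m$ affinely to $x\in[0,1]$. Let $\mathcal K$ be the set of such functions with the following properties.
\begin{enumerate}
\item[(K1)] $F$ is symmetric in the coordinates of $\omega$. It is non-decreasing, $1$-Lipschitz and convex in each of its $n$ arguments separately.
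\item[(K2)] $F(x;\omega)\ge\int_0^t(\phi_sx-g)\,ds+F(\phi_tx;\phi_t\omega)$ for all $t\ge0$.
\item[(K3)] $F(1;\omega)=(1-g)/q+\E F(0;\phi_T\omega)$.
\item[(K4)] $F(a;b,r)\ge F(b;a,r)$ whenever $a\ge b$.
\end{enumerate}
The set $\mathcal K$ is convex, closed under uniform limits, and invariant under adding constants. It contains $F(x;\omega)=x(1-g)/q$. For this function, (K2) holds because
\[
x-g+(\gamma-x)(1-g)/q=(g-\gamma)(x-1)/q\le0.
\]

For $F\in\mathcal K$ let $S(\omega)=\max_jF(\omega_j;0,\omega_{-j})$, where $\omega_{-j}$ omits coordinate $j$. By (K4), the maximum is attained at a largest coordinate. For $x\in\{0,1\}$ define
\begin{equation}\label{eq:T}
\mathcal TF(x;\omega)=\sup_\eta\ \E_x\Big[\int_0^\eta(X(s)-g)\,ds+S(\phi_\eta\omega)\Big].
\end{equation}
Here $X$ is a single channel started at $x$, and $\eta$ ranges over its integrable stopping times with $X(\eta)=0$. For such $\eta$, Dynkin's formula gives
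\begin{equation}\label{eq:eta}
\E_x\int_0^\eta(X(s)-g)\,ds=x-(g-\gamma)\E_x\eta.
\end{equation}
So \eqref{eq:T} is an optimal stopping problem for the Feller process $(X(t),\phi_t\omega)$, with a bounded continuous gain and a positive cost per unit time. The constraint $X(\eta)=0$ can be imposed by a sufficiently negative gain in state~$1$. The value $H=\mathcal TF$ is bounded, and it is Lipschitz in $\omega$ because $S$ is.

We use the standard facts about such problems \cite[Chapter~3]{S78}, \cite[Chapter~I]{PS06}. The dynamic programming principle holds, and
\[
\int_0^t(X(s)-g)\,ds+H(X(t);\phi_t\omega)
\]
is a supermartingale. It is a martingale until the state first enters the set $\{x=0,\ H=S\}$.

\begin{lemma}\label{lem:T}
Let $F\in\mathcal K$ and $H=\mathcal TF$. Then:
\begin{enumerate}
\item[(a)] $H\ge F$, and $H(x;a,r)\ge F(a;x,r)$ for $x\in\{0,1\}$ and all $a,r$;
\item[(b)] $H(0;\omega)=S(\omega)$ whenever $\max_j\omega_j\ge\gamma$;
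\item[(c)] $H\in\mathcal K$.
\end{enumerate}
\end{lemma}

\pf{Proof}
The supermartingale property gives (K2) for $H$. Dynamic programming at the first jump of $X$ gives (K3).

(a) Taking $\eta=0$ and using (K4), we get $H(0;a,r)\ge F(a;0,r)\ge F(0;a,r)$. Then (K3) and (K4) give $H(1;a,r)\ge F(1;a,r)\ge F(a;1,r)$. Since $F$ is monotone, it also follows that $H(x;\cdot)\ge S$ for both values of $x$.

(b) Write $\omega=(a,r)$ with $a$ largest. The flow preserves the order of the coordinates, so $S(\phi_t\omega)=F(\phi_ta;0,\phi_tr)$. By monotonicity, and then (K2) at $(a;0,r)$,
\begin{equation}\label{eq:Sflow}
S(\phi_t\omega)\le F(\phi_ta;\phi_t0,\phi_tr)\le S(\omega)+(g-\gamma)t+(\gamma-a)(1-e^{-t}).
\end{equation}
If $a\ge\gamma$, then \eqref{eq:eta} and \eqref{eq:Sflow} show that $\eta=0$ is optimal from $x=0$.

(c) Symmetry, monotonicity, the Lipschitz bound and convexity in each $\omega_j$ pass from $F$ to $S$, and from $S$ to $H$. For (K1) it remains to show that $0\le H(1;\omega)-H(0;\omega)\le1$.

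Run copies $X^0$ and $X^1$ of the channel from $0$ and $1$, independently until they meet and together afterwards. Then $X^0\le X^1$ and $\E\int_0^\infty(X^1-X^0)\,ds=1$, and each copy is Markov in the joint filtration. If $\eta$ is admissible for $X^0$, the supermartingale property for $X^1$ gives
\[
\E\Big[\int_0^\eta(X^0-g)\,ds+S(\phi_\eta\omega)\Big]\le\E\Big[\int_0^\eta(X^1-g)\,ds+H(X^1(\eta);\phi_\eta\omega)\Big]\le H(1;\omega).
\]
Hence $H(0;\omega)\le H(1;\omega)$. Exchanging the roles of the copies costs at most $1$ in the integral, so $H(1;\omega)\le1+H(0;\omega)$.

We turn to (K4). By (K3) and part (a),
\[
H(1;b,r)\ge L(b):=\frac{1-g}q+\E F(\phi_Tb;0,\phi_Tr),
\]
and $L$ is affine in $b$. The belief $\phi_T1$ is at least $\gamma$ and at least every coordinate of $\phi_Tr$. So part (b) gives $L(1)=H(1;1,r)$. Using (K4) and (K3) for $F$, and then part (b),
\[
L(0)\ge\frac{1-g}q+\E F(0;\phi_T0,\phi_Tr)=F(1;0,r)=H(0;1,r).
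\]
Therefore
\[
H(1;b,r)\ge bH(1;1,r)+(1-b)H(0;1,r)=H(b;1,r).
\]
The function $a\mapsto H(a;b,r)-H(b;a,r)$ is concave, being affine minus convex. It vanishes at $a=b$ and is non-negative at $a=1$. Hence it is non-negative on $[b,1]$.
\done

\subsection*{The Optimal Policy}

\begin{lemma}\label{lem:fix}
There is $F\in\mathcal K$ with $0\le F\le n$ and $\mathcal TF=F+k$. Under every policy, the process
\[
Y(t)=\int_0^t(I(s)-g)\,ds-kN(t)+F(I(t);\omega(t))
\]
is a supermartingale. Let $\pi_F$ switch to a channel of largest belief exactly when $I=0$ and $F(0;\omega)+k=S(\omega)$. Under $\pi_F$ the process $Y$ is a martingale from every initial state, and $\pi_F$ is optimal with reward $g$.
\end{lemma}

\pf{Proof}
The set $\{F\in\mathcal K:F(0;0,\dots,0)=0\}$ is non-empty and convex, and it is compact by the Arzel\`a--Ascoli theorem. Its members satisfy $0\le F\le n$. By Lemma~\ref{lem:T}, the map $F\mapsto\mathcal TF-\mathcal TF(0;0,\dots,0)$ sends this set into itself. The map is continuous, since $\mathcal T$ is non-expansive in the uniform norm. Schauder's theorem gives $F$ and a constant $k'$ with $\mathcal TF=F+k'$. Lemma~\ref{lem:T}(a) gives $k'\ge0$.

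Define $Y$ and $\pi_F$ with $k'$ in place of $k$. Between switches $Y$ is a supermartingale by (K2). At a switch its mean increment is $F(a;x,r)-k'-F(x;a,r)$, which is non-positive by Lemma~\ref{lem:T}(a). As $F$ is bounded, $G(k')\le g=G(k)$. Lemma~\ref{lem:G} now gives $k'\ge k>0$.

Under $\pi_F$, the process $Y$ is a martingale between switches, by the optimal stopping facts above, and its mean increment at each switch is zero. Stopping at the earlier of time $t$ and the $j$th switch gives $k'\,\E\min(N(t),j)\le t+n$. So $\E N(t)<\infty$, and $\pi_F$ earns $g$ at cost $k'$. Thus $G(k')=G(k)$, and $k'=k$ by Lemma~\ref{lem:G}.
\done

From now on $F$ is this function, and
\[
\Delta(\omega)=F(1;\omega)-F(0;\omega)\in[0,1].
\]
We call an expected decrease of $Y$ a \emph{loss}. Losses are non-negative and add up over disjoint periods. A policy whose loss on $[0,t]$ grows linearly in $t$ has $\bar g<g$.

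The next lemma measures the value of a higher belief. Let
\[
\mathcal O=\{\omega:1\ge\omega_1\ge\dots\ge\omega_m\ge0\}.
\]
Start from $(x;\omega)$ with $\omega\in\mathcal O$, where $x\in[0,1]$ is the probability that the current channel is good. Relabel the current channel as $X_0$ and the others as $X_1,\dots,X_m$. Consider a rule under which $Y$ is a martingale and whose first $m$ switches enter $X_1,\dots,X_m$ in this order, at times $t_1\le\dots\le t_m$. The policy $\pi_F$ is such a rule, since a channel that it leaves has belief $0$ at that moment. Let $\omega^{(j)}$ be the belief vector just after the $j$th switch, and put
\[
p_j(x;\omega)=\E\big[e^{-t_j}\Delta(\omega^{(j)})\big].
\]

\begin{lemma}\label{lem:slope}
We have $\E t_j\le2n/(g-\gamma)$. Let $\omega'$ be $\omega$ with coordinate $j$ replaced by any $b\in[0,1]$. Then
\begin{equation}\label{eq:slope}
F(x;\omega')-F(x;\omega)-(b-\omega_j)\,p_j(x;\omega)
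\end{equation}
equals the loss, up to and including the $j$th switch, when the rule for $(x;\omega)$ is run from $(x;\omega')$. In particular, \eqref{eq:slope} is non-negative.
\end{lemma}

\pf{Proof}
Stop the martingale $Y$ at the earlier of time $t$ and the $j$th switch. By \eqref{eq:dynkin}, the integral of $I-\gamma$ up to then has mean at most $j+1\le n$. Since $0\le F\le n$, we get $(g-\gamma)\E\min(t_j,t)\le2n$. This proves the first claim.

The times $t_1,\dots,t_j$ and the vector $\omega^{(j)}$ are functions of the paths of $X_0,\dots,X_{j-1}$. If the same rule is run from $(x;\omega')$, the mean of $Y$ just after the $j$th switch is therefore
\[
\E\Big[\int_0^{t_j}(I-g)\,ds-jk+F(\phi_{t_j}b;\omega^{(j)})\Big].
\]
This is affine in $b$ with slope $p_j(x;\omega)$, and it equals $F(x;\omega)$ at $b=\omega_j$. Subtracting it from the initial mean $F(x;\omega')$ gives \eqref{eq:slope}.
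\done

\pf{Proof of Theorem~\ref{thm:II}(ii)}
By Lemma~\ref{lem:fix}, $g_n^*=g>\gamma$. It remains to describe $\pi_F$. Put
\[
D(a,r)=F(a;0,r)-F(0;a,r).
\]
This is concave in $a$. By Lemma~\ref{lem:T}(a) and (b), $D\le k$ and $D(1,r)=k$. Hence $\{a:D(a,r)=k\}$ is an interval $[\theta(r),1]$. So $\pi_F$ leaves a bad channel exactly when the largest belief $a$ and the remaining beliefs $r$ satisfy $a\ge\theta(r)$.

Monotonicity gives $D(a,r)\le a\Delta(0,r)$. Hence $\theta(r)\ge k$, and $\Delta\ge k$ just after every switch of $\pi_F$. Lemma~\ref{lem:slope} and Jensen's inequality then give
\[
F(x;b,r)-F(x;0,r)\ge\delta b,\qquad\text{where }\delta=ke^{-2n/(g-\gamma)}\in(0,1).
\]
This improves the first inequality in \eqref{eq:Sflow} by $\delta\,\phi_t0$. With $a=\max_j\omega_j$, we obtain
\begin{equation}\label{eq:strict}
S(\phi_t\omega)\le S(\omega)+(g-\gamma)t+\big(\gamma(1-\delta)-a\big)(1-e^{-t}).
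\end{equation}
As in Lemma~\ref{lem:T}(b), it follows that
\begin{equation}\label{eq:contact}
F(0;\omega)+k=S(\omega)\qquad\text{whenever }\max_j\omega_j\ge\gamma(1-\delta).
\end{equation}
We may therefore replace $\theta(r)$ by $\min\{\theta(r),\gamma(1-\delta)\}$ without changing the policy. This threshold lies in a compact subinterval of $(0,\gamma)$.

The policy $\pi_F$ leaves only bad channels, so a channel of age $A$ has belief $\gamma(1-e^{-A})$. A largest belief thus belongs to the least recently used channel, and with ties broken cyclically $\pi_F$ is round-robin. Rewriting the threshold in terms of ages gives the function $\sigma(\cdot)$.
\done

\section{On the Optimality of Call-Gapping and Cool-Off}\label{sec:not}

\pf{Proof of Theorem~\ref{thm:iff}(i)}
For $n=2$ the function $\sigma(\cdot)$ has no arguments. So the optimal policy of Theorem~\ref{thm:II} is a call-gapping policy. The best call-gapping policy, which is $\pi^{(\tau^*)}$ by \cite[Theorem~2.2]{WNT}, is then optimal.
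\done

\pf{Proof of Theorem~\ref{thm:iff}(ii) for call-gapping}
Suppose that a sojourn on a channel begins in a state $(0;\omega)$ with $\max_j\omega_j\ge\gamma(1-\delta/2)$. It ends at a time $\eta\ge\tau$ at which the channel is bad. By \eqref{eq:eta}, \eqref{eq:contact} and \eqref{eq:strict}, the loss during the sojourn is
\[
(g-\gamma)\E\eta+S(\omega)-\E S(\phi_\eta\omega)\ge\tfrac12\gamma\delta(1-e^{-\tau}).
\]
For $n\ge3$, such a state arises whenever a sojourn longer than $\log(2/\delta)$ is followed by a switch into a bad channel, because some third channel then has at least that age. Every sojourn has a conditional probability of ending in this way that is bounded away from zero. Its conditional mean length is at most $\tau+1/q$. So the loss grows linearly and $\bar g(\pi^{(\tau)})<g$.
\done

Cool-off needs a finer argument. For the rest of this section, assume for a contradiction that $n\ge3$ and $\bar g(\pi^{(\sigma)})=g$ for some $\sigma>0$. Put
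\[
y=e^{-\sigma},\qquad\theta=\phi_\sigma0=\gamma(1-y).
\]
The \emph{$\theta$-rule} switches to a channel of largest belief exactly when $I=0$ and $\max_j\omega_j\ge\theta$. It extends $\pi^{(\sigma)}$ to all initial states. We will show that a certain loss must be the same in two states, and then that it is not.

\begin{lemma}\label{lem:smooth}
Under the $\theta$-rule, $Y$ is a martingale from every initial state. The functions $p_j(x;\cdot)$ of this rule are continuous on $\mathcal O$. Moreover, $F(x;\cdot)$ is continuously differentiable on $\mathcal O$, with gradient $(p_1,\dots,p_m)$.
\end{lemma}

\pf{Proof}
We first show that $\pi^{(\sigma)}$ visits every non-empty open set of states $(0;\omega)$ with $\gamma>\omega_1>\dots>\omega_m>0$ with positive frequency. Suppose that all channels are good throughout an interval of length $\sigma$. Suppose that they then turn bad one at a time, in round-robin order starting from the current channel, at times $s_1<\dots<s_n$. The first $m$ of these transitions cause immediate switches. At time $s_n$ the current channel is bad and the ages are $s_n-s_1,\dots,s_n-s_m$. These can be placed near any prescribed values. In a long enough window of fixed length, the conditional probability of this event given the past is bounded away from zero.

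Two conclusions follow. First, $F(0;\omega)+k=S(\omega)$ when $\theta\le\max_j\omega_j\le\gamma$. Second, (K2) is an equality at $x=0$ when $\max_j\phi_t\omega_j<\theta$. Indeed, if either failed, then by continuity it would fail by a fixed amount on an open set of the above kind. The policy would incur a fixed positive loss in each window, contrary to $\bar g(\pi^{(\sigma)})=g$. These two conclusions, with (K3) and Lemma~\ref{lem:T}(b), give the martingale property.

For $\omega\in\mathcal O$ let $d_j=\min\{t\ge0:\phi_t\omega_j\ge\theta\}$, which is continuous in $\omega_j$. The switching times of the $\theta$-rule are
\begin{equation}\label{eq:times}
t_0=0,\qquad t_j=\inf\{t\ge\max(t_{j-1},d_j):X_{j-1}(t)=0\}.
\end{equation}
Condition on the initial states of the channels, whose probabilities are continuous in $\omega$. The path $X_{j-1}$ is independent of $\max(t_{j-1},d_j)$, so almost surely it does not jump at that time. By induction, each $t_j$ is almost surely continuous at any given $(d_1,\dots,d_m)$. Bounded convergence shows that $p_j$ is continuous.

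By Lemma~\ref{lem:slope}, $p_j$ is a subgradient of $F$ in the coordinate $\omega_j$. Being continuous, it is the partial derivative in the interior of $\mathcal O$. Since $\mathcal O$ is convex, the claim extends to its boundary by continuity.
\done

For $\omega\in\mathcal O$ write $\mathcal DF(x;\omega)=\sum_j(\gamma-\omega_j)p_j(x;\omega)$ for the derivative along the flow. Waiting on a bad channel incurs loss at the rate
\[
\Lambda(\omega)=g-\gamma\Delta(\omega)-\mathcal DF(0;\omega)\ge0.
\]
By Lemma~\ref{lem:smooth}, $\Lambda$ is continuous and vanishes when $\omega_1\le\theta$. Waiting on a good channel incurs no loss, since (K3) gives $\mathcal DF(1;\omega)=g-1+q\Delta(\omega)$. Subtracting, $\mathcal D\Delta=\Delta-1+\Lambda$. As $\Delta$ is bounded,
\begin{equation}\label{eq:Delta}
1-\Delta(\omega)=\int_0^\infty e^{-t}\Lambda(\phi_t\omega)\,dt.
\end{equation}

Let $(a,r)\in\mathcal O$ with $a\ge\theta$. Then $F(0;a,r)=F(a;r,0)-k$, and this identity persists along the flow of $(a,r)$. Differentiating it gives
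\begin{align*}
\mathcal DF(0;a,r)&=(\gamma-a)\Delta(r,0)+a\,\mathcal DF(1;r,0)+(1-a)\,\mathcal DF(0;r,0)-\gamma p_m(a;r,0)\\
&=g-a-(1-a)\Lambda(r,0)-\gamma p_m(a;r,0).
\end{align*}
Therefore
\begin{equation}\label{eq:Lambda}
\Lambda(a,r)=a-\gamma\Delta(a,r)+\gamma p_m(a;r,0)+(1-a)\Lambda(r,0).
\end{equation}
On the same region, (K3) gives
\[
\Delta(a,r)=(1-g)/q+\E F(\phi_Ta;\phi_Tr,0)-F(a;r,0).
\]
So for $r_1\le\gamma$, both $\Delta(a,r)$ and $\Lambda(a,r)$ are affine in $a\in[\max(\theta,r_1),1]$. Denote their slopes by $-\beta(r)$ and $\chi(r)$. From the last display, \eqref{eq:Delta} and \eqref{eq:Lambda},
\begin{align}
\beta(r)&=\Delta(r,0)-\E\big[e^{-T}\Delta(\phi_Tr,0)\big]=\int_0^\infty e^{-2t}\chi(\phi_tr)\,dt,\label{eq:beta}\\
\chi(r)&=1+\gamma\beta(r)+\gamma\big(p_m(1;r,0)-p_m(0;r,0)\big)-\Lambda(r,0).\label{eq:chi}
\end{align}
When $r_1\le\theta$ we have $\Lambda(\theta,r)=\Lambda(r,0)=0$. Hence, for $r_1\le\theta\le a$,
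\begin{equation}\label{eq:foc}
\Lambda(a,r)=(a-\theta)\chi(r),\qquad\Delta(\theta,r)-p_m(\theta;r,0)=\theta/\gamma.
\end{equation}

Let $\chi^-$ and $\chi^+$ be the infimum and supremum of $\chi(r)$ over ordered vectors $r$ with $r_1\le\theta$.

\begin{lemma}\label{lem:ratio}
We have $\chi^-\ge(1-y^q)\chi^+>0$.
\end{lemma}

\pf{Proof}
We bound $\chi^-/\chi^+$ in two ways. For $r_1\le\theta$, equations \eqref{eq:Lambda} and \eqref{eq:foc} at $a=1$ give
\[
(1-\theta)\chi(r)=1-\gamma\big(\Delta(1,r)-p_m(1;r,0)\big).
\]
The bracket is at most $1$. It is non-negative because $\Delta(1,r)=F(1;1,r)-F(1;r,0)+k$, which is at least $p_m(1;r,0)$ by Lemma~\ref{lem:slope}. So $\chi^->0$ and $\chi^-/\chi^+\ge q$. This proves the lemma if $y^q\ge\gamma$.

For the second bound, note that $0\le p_m(x;r,0)\le y$, because $t_m\ge\sigma$ when $\omega_m=0$. Let $\bar\chi$ be the supremum of $\chi$ over $r_1\le\gamma$, a set that the flow preserves. It is finite by \eqref{eq:chi}. Equations \eqref{eq:beta} and \eqref{eq:chi} give $\bar\chi\le1+\gamma\bar\chi/2+\gamma y$. Thus
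\[
\chi^+\le\bar\chi\le\frac{2(1+\gamma y)}{2-\gamma}.
\]
Next, \eqref{eq:foc} gives $\Delta(\omega)\ge1-y$ when $\omega_1=\theta$. By \eqref{eq:Delta} the same holds when $\omega_1<\theta$, because $\Lambda$ vanishes until the flow reaches $\omega_1=\theta$. As $\E e^{-T}=q/(1+q)$, equation \eqref{eq:beta} gives $\beta(r)\ge1/(2-\gamma)-y$ for $r_1\le\theta$. By \eqref{eq:chi}, $\chi^-\ge2/(2-\gamma)-2\gamma y$. Therefore
\[
\frac{\chi^-}{\chi^+}\ge\frac{1-\gamma(2-\gamma)y}{1+\gamma y}\ge1-\gamma(3-\gamma)y.
\]
Suppose now that $y^q<\gamma$. Then $\gamma y^\gamma<\gamma^{1/q}\le\min(\gamma,1/e)$. Also $(3-\gamma)\min(\gamma,1/e)<1$, as one sees by treating $\gamma\le1/3$ and $\gamma>1/3$ separately and using $8/3<e$. Hence $\gamma(3-\gamma)y<y^q$, which completes the proof.
\done

\pf{Proof of Theorem~\ref{thm:iff}(ii) for cool-off}
For ordered $r$ with $r_1\le\theta$, define
\[
B(r)=F(\theta;\theta,r)-F(\theta;r,0)-\theta\,p_m(\theta;r,0).
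\]
We have $F(\theta;\theta,r)=F(0;\theta,r)+\theta\Delta(\theta,r)$ and $F(0;\theta,r)=F(\theta;r,0)-k$. So \eqref{eq:foc} gives
\begin{equation}\label{eq:B}
B(r)=\theta^2/\gamma-k\qquad\text{for every such }r.
\end{equation}
We now evaluate $B$ through Lemma~\ref{lem:slope} at the $(m-1)$-vectors $\mathbf 0=(0,\dots,0)$ and $\boldsymbol\theta=(\theta,\dots,\theta)$. Put
\[
w(t)=(1-\phi_t\theta)(\phi_t\theta-\theta),
\]
which is positive for $t>0$.

First take $\omega=(0,\dots,0)$. Here $p_1(\theta;\omega)$ is the right derivative at $0$ of $b\mapsto F(\theta;b,\mathbf 0)$. By symmetry, $p_m(\theta;\omega)$ is a subgradient of the same function at $0$. So $p_m\le p_1$, and $B(\mathbf 0)$ is at least the expression \eqref{eq:slope} with $j=1$ and $x=b=\theta$. The rule stays on $X_0$ until time $\sigma$ and then leaves as soon as $X_0$ is bad. The true belief vector at time $t$ is $(\phi_t\theta,\phi_t\mathbf 0)$. The switch incurs no loss, so loss accrues only while $X_0$ is bad before time $\sigma$. By \eqref{eq:foc},
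\begin{equation}\label{eq:B0}
B(\mathbf 0)\ge\int_0^\sigma w(t)\,\chi(\phi_t\mathbf 0)\,dt.
\end{equation}

Next take $\omega=(\boldsymbol\theta,0)$. Then $B(\boldsymbol\theta)$ is the expression \eqref{eq:slope} with $j=m$ and $x=b=\theta$. In the true state, all channels not yet entered have the same belief $\phi_t\theta\ge\theta$. So none of the $m$ switches incurs a loss. Before time $u=t_{m-1}$ the rule never waits on a bad channel. Loss therefore accrues only at times $t\in[u,\sigma)$ with $X_{m-1}(t)=0$. At such a time the true belief vector is $(\phi_t\theta,r(t))$, where
\[
r(t)=(\phi_{t-t_1}0,\dots,\phi_{t-t_{m-1}}0).
\]
By \eqref{eq:times}, $X_{m-1}$ is independent of $t_1,\dots,t_{m-1}$. Hence
\begin{equation}\label{eq:B1}
B(\boldsymbol\theta)=\int_0^\sigma w(t)\,\E\big[\mathbf 1_{\{u\le t\}}\chi(r(t))\big]\,dt.
\end{equation}

On $\{u=0\}$ we have $r(t)=\phi_t\mathbf 0$. The event $\{u>0\}$ occurs exactly when one of $X_0,\dots,X_{m-2}$ is initially good. It has positive probability because $m\ge2$. On this event, $u$ is at least the time at which the first such channel turns bad, which is exponential with rate $q$. So for $t<\sigma$,
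\[
\E\big[\mathbf 1_{\{u\le t\}}\chi(r(t))\big]\le\P(u=0)\,\chi(\phi_t\mathbf 0)+\P(u>0)(1-e^{-qt})\chi^+<\chi(\phi_t\mathbf 0).
\]
The last step uses $1-e^{-qt}<1-y^q$ and Lemma~\ref{lem:ratio}. Comparing \eqref{eq:B0} with \eqref{eq:B1} gives $B(\boldsymbol\theta)<B(\mathbf 0)$, which contradicts \eqref{eq:B}.
\done

\section{Asymptotic Analysis for Case II}\label{sec:large}

We prove Theorem~\ref{thm:large} in three parts. By Theorem~\ref{thm:II}, only round-robin policies need to be considered. For such a policy let $s_i$ be the time of the $i$th switch and $\alpha_i$ the age of its destination. Then $\alpha_i=\infty$ for $i\le m$, and $\alpha_{i+m}=s_{i+m}-s_i$. For a horizon $t$ define
\[
f=\frac1t\,\E\int_0^t(1-I)\,ds,\qquad\nu=\frac{\E N(t)}t,\qquad Z=\frac1t\,\E\sum_{i\le N(t)}e^{-\alpha_i}.
\]
In relations between these quantities we omit terms that vanish as $t\to\infty$ for a fixed $n$ and a fixed policy. Equation \eqref{eq:dynkin} reads $q-f=\gamma(\nu-Z)$. Since $g_\infty=1-kq/\gamma$, we obtain
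\begin{equation}\label{eq:deficit}
\nu=\frac{q-f}\gamma+Z,\qquad g_\infty-(1-f-k\nu)=\Big(1-\frac k\gamma\Big)f+kZ.
\end{equation}
We call the second quantity the \emph{deficit}.

Let $W_1,W_2,\dots$ be independent, each equal to $0$ with probability $q$ and otherwise exponential with rate $q$. This is the law of the time until a stationary channel is first bad. Put $V_j=W_1+\dots+W_j$, with $V_0=0$. Then
\[
\E e^{-W_1}=\frac{2q}{1+q}=\rho,\qquad\rho_2:=\E e^{-2W_1}<\rho.
\]

\pf{Proof of the lower bound in \eqref{eq:asym}}
Let $\psi(s)=\min(e^{-s},m^{-2})$ and $\mu=\E\psi(V_m)$. Since $\psi(s)\ge e^{-s}-m^2e^{-2s}$, we have $\mu=(1+o(1))\rho^m$. Define a function of the current state and the ages by
\[
\Psi(x;A)=\sum_{j=1}^m\E\,\psi(A_j+xT+V_{j-1})\in[0,1/m].
\]
On a good channel $\Psi$ has zero drift, because $T$ has the law of the remaining good time. On a bad channel its drift is at least $-2/m$, because $|\psi'|\le\psi$ and the jump rate $\gamma$ is less than $1$.

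At a switch the ages become $(A_2,\dots,A_m,0)$, and the new channel is good with probability at most $\gamma$. Since $\Psi$ is non-increasing in $x$, its mean after the switch is at least
\[
\sum_{j=2}^m\E\,\psi(A_j+V_{j-1})+\mu=\Psi(0;A)-\psi(A_1)+\mu.
\]
As $\Psi$ is bounded and $\psi(A_1)\le e^{-A_1}$, it follows that $Z\ge\mu\nu-2f/m$. By \eqref{eq:deficit}, the deficit is at least
\[
\frac{kq}\gamma\,\mu+\Big(1-\frac k\gamma-\frac{2k}m-\frac{k\mu}\gamma\Big)f.
\]
The bracket is positive for large $n$, and $kq/\gamma=c(1-\gamma)/\gamma^2$.
\done

\pf{Proof of the upper bound in \eqref{eq:asym}, by cool-off}
Fix $\sigma>0$ and use $\pi^{(\sigma)}$. For deterministic $s,\ell\ge0$ we claim that
\begin{equation}\label{eq:fast}
\P(\text{at least $m$ switches in }[s,s+\ell])\le n\,\P(V_m\le\ell)\le n\,e^{2\ell}\rho_2^m.
\end{equation}
Indeed, on this event there are a channel $i$ and times $s\le u_1\le\dots\le u_m\le s+\ell$ with $X_{i+j-1}(u_j)=0$ for all $j$, where indices are taken modulo $n$. For fixed $i$, the smallest possible $u_m-s$ has the law of $V_m$, by independence and stationarity. A union bound over $i$ and Markov's inequality give \eqref{eq:fast}.

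The policy waits on a bad channel only if the last $m$ switches occurred within the last $\sigma$ time units. So $f\le ne^{2\sigma}\rho_2^m=o(\rho^m)$.

Choose $\varepsilon>0$ with $\rho_*:=e^{2\varepsilon}\rho_2<\rho$. Call the $i$th switch \emph{early} if $\alpha_i\le\varepsilon m$. An interval $[s,s+1]$ contains at most $n(1+1/\sigma)$ switches. If one of them is early, then $[s-\varepsilon m,s+1]$ contains at least $m$ switches. By \eqref{eq:fast}, the expected number of early switches per unit time is $O(n^2\rho_*^m)$.

If the $j$th switch is not early, its destination is good with probability at least $\gamma(1-e^{-\varepsilon m})$. The conditional mean of $e^{-(s_{j+1}-s_j)}$ is then at most $\rho+e^{-\varepsilon m}$. Now $e^{-\alpha_{i+m}}$ is the product of these factors over $i\le j<i+m$. We condition successively on the event that none of these $m$ switches is early, and bound the product by $1$ otherwise. Each early switch affects at most $m$ products. This gives
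\[
Z\le\nu\,(\rho+e^{-\varepsilon m})^m+O(n^3\rho_*^m)=(1+o(1))\,\nu\rho^m+o(\rho^m).
\]
Since $\nu\le q/\gamma+Z$, we get $Z\le(1+o(1))(q/\gamma)\rho^m$. By \eqref{eq:deficit}, the deficit of $\pi^{(\sigma)}$ is at most $(1+o(1))(kq/\gamma)\rho^m$. With the lower bound, this proves \eqref{eq:asym} for both $g_n^*$ and $g(\pi^{(\sigma)})$.
\done

\pf{Proof of the bound for call-gapping}
Below, $C_1,C_2,C_3$ are positive constants depending only on $\gamma$ and $k$. Each switch of $\pi^{(\tau)}$ lands on a bad channel with probability at least $q$. The policy then spends a mean time of at least $(1-e^{-\gamma\tau})/\gamma$ there in the bad state. Thus $f\ge\nu q(1-e^{-\gamma\tau})/\gamma$. Together with $\nu\ge(q-f)/\gamma$, this gives $f\ge C_1\min(\tau,1)$. If $\tau>1/(4n^2)$, the deficit is therefore at least a constant times $n^{-2}$, which suffices.

Let $\tau\le1/(4n^2)$, and divide time into intervals of length $1/n$. With probability $q^ne^{-\gamma}$, all channels are bad throughout a given interval. The policy then switches every $\tau$ time units. At least $1/(n\tau)-n\ge1/(2n\tau)$ of these switches have $\alpha_i=m\tau\le1$. Hence $Z\ge C_2q^n/\tau$. By \eqref{eq:deficit}, the deficit is at least $C_3(\tau+q^n/\tau)\ge2C_3\,q^{n/2}$.
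\done

\section{Conclusion and Extensions}\label{sec:end}

The cost thresholds $\gamma$ and $\gamma^2$, found in \cite{WNT} for particular policies, hold for all policies and every number of channels. Under partial observation with $0<c<\gamma^2$, the switching cost affects when to move, but the destination remains the least recently used channel. A constant cool-off is exactly optimal only for two channels, although it attains the optimal leading-order deficit as $n\to\infty$. For these costs, Theorems~\ref{thm:I} and~\ref{thm:large} also show that the difference between the optimal rewards with full and partial observation tends to $c(1-\gamma)^2/\gamma^2$.

Some questions remain open. For $n\ge3$ we do not know whether the optimal function $\sigma(\cdot)$ can be chosen monotone in the ages, and we have not determined the largest loss of the best constant cool-off. Our interchange argument uses both that the channels are identical and that they have two states, so more general channels would need a different approach.

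\end{document}
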